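# Token-Level Attribution of LLM Watermarks Without the Generator: Minimax Optimality of Belief Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** To attribute a token to one of $K$ watermark modes, the optimal Gumbel-max rule needs a mode prior and the alternative density of the pivots, which depends on the generator. We determine how much correct-label power must be lost when the generator is unknown. The optimization runs over all distortion-free watermarks and all detectors with Type I error at most $\alpha\le1/3$, and the benchmark is the best watermark and detector designed for the true generator. We show that independent Gumbel-max keys, with the error budget split in proportion to the prior, lose at most $(\alpha+(1-\alpha)^{1+1/\alpha})/(1+\alpha)$ for every $K$, prior and generator. As $K$ and the vocabulary grow, no system has a smaller worst-case loss. The largest fraction of the benchmark that can be guaranteed, however, is $(1+o(1))\log\log K/\log K$. The two optima cannot be attained together. We find their exact asymptotic trade-off and an explicit two-stage detector that attains all of it.

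**Index Terms.** Large language models, watermarking, multi-mode attribution, minimax loss, belief weighting.

## I. Introduction

A distortion-free watermark couples the output of a large language model (LLM) to a secret key while preserving the next-token prediction (NTP) distribution. In the Gumbel-max watermark [2], the verifier reduces each token to a pivot, which is uniform on unwatermarked text and stochastically larger on watermarked text [3], [4]. With one key, the best test of a single pivot is a threshold test, whatever the generator.

Zhou, Zhao, Shen and Pu [1] studied the case of $K$ keys, or modes, in which the verifier must also name the mode and has a prior obtained from neighboring tokens. Their optimal rule thresholds the largest prior-weighted alternative density, so it depends on the generator. Their BLADE detector estimates this density from a reference sample. Their simpler Belief-weighted (BW) detector divides the Type I error budget in proportion to the prior, and is presented as a heuristic.

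A verifier may have no reference sample, or one from a different prompt, temperature or model. We therefore ask how much power must be lost when the prior is known and the generator is not, and which watermark and detector lose the least. The question concerns nonuniform priors in an essential way. For a common generator, the optimal pivot rule needs no density if the prior is uniform or a point mass [1, Cor. 2]. Between these extremes, a weak signal calls for concentrating the budget and a strong signal calls for spreading it.

The closest result is due to Huang et al. [5]. For one key, they found the minimax loss of a model-agnostic watermark relative to a model-aware one, which tends to $(1-\alpha)^{1/\alpha}$ for large vocabularies. For $K$ messages treated symmetrically, the model-aware optimum is characterized in [6]–[8], using key distributions that depend on the generator. The attribution lengths in [9] are attained by a decoder that knows the model. Lattimore [10] proved that Gumbel-max is nearly optimal in text length among model-agnostic schemes, for single-key detection. The classical optimal weights for multiple tests depend on the effect sizes [11], [12]. To our knowledge, neither the minimax loss nor the best guaranteed fraction of the optimal power was known for model-agnostic attribution.

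We obtain the following results.

- We determine the minimax loss over all distortion-free systems as the number of modes grows. It is attained by independent Gumbel-max keys and BW with the score $1/\log(1/r)$ in place of $1/(1-r)$. At $\alpha=0.05$, the loss is $0.372$, compared with $0.358$ for one key.
- We show that the best guaranteed fraction is asymptotic to $\log\log K/\log K$. This remains true when the benchmark is the optimal rule of [1].
- We determine the whole trade-off between these criteria and attain it without changing the Gumbel-max sampler.
- We show that any fixed score not of order $1/(1-r)$ can have power near zero where belief weighting has power near one. This includes BLADE with any fixed reference sample.

Section II recalls the pivot model, and Section III defines the problem. Section IV states the trade-off, Section V constructs the detectors, and Section VI concludes. The longer proofs are in the appendices.

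*Notation:* Logarithms are natural, $(y)_+=\max\{y,0\}$, and $\operatorname{Exp}(d)$ is the exponential law of rate $d$. We fix $0<\alpha\le1/3$. For $b\in[0,\alpha]$, let $\tau_b=-\log(1-b)$ and $T_b=\min\{\xi,\tau_b\}$, with one variable $\xi\sim\operatorname{Exp}(1)$ for all $b$. Then $\mathbb E[T_b]=b$ and

$$
g_b(y):=\mathbb E\bigl[e^{-yT_b}\bigr]=\frac{1+y(1-b)^{1+y}}{1+y},\qquad y\ge0.\tag{1}
$$

## II. Preliminaries: Multi-Mode Gumbel-Max Watermarking

### A. Distribution of the Pivots

We fix one position, with NTP distribution $\mathbf p$ on a vocabulary $\mathcal V$ of size $N$. For $p_w>0$, write $d_w=1/p_w$. Sums over $w$ are restricted to such tokens.

As in [1], the pseudorandom values $U_{j,w}$ are modeled as independent $\operatorname{Unif}(0,1)$ variables. Mode $j$ outputs $X=\arg\max_w(\log U_{j,w})/p_w$, which has law $\mathbf p$. The pivots are $r_i=U_{i,X}$, and we put $Y_i=-\log r_i$.

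**Lemma 1** ([1], [3], [4]). *If $X$ is independent of the keys, then $Y_1,\dots,Y_K$ are independent $\operatorname{Exp}(1)$ variables. If mode $j$ generates $X$, then given $X=w$ they are independent, with $Y_j\sim\operatorname{Exp}(d_w)$ and $Y_i\sim\operatorname{Exp}(1)$ for $i\ne j$.*

### B. Weighted Rules

Let $\mathbf q$ be the mode prior, and let $\phi:[0,1)\to[0,\infty)$ be a continuous, strictly increasing score. The *$\phi$-rule* reports $\arg\max_jq_j\phi(r_j)$ if the maximum exceeds a threshold, and reports $0$ otherwise. The threshold makes the Type I error equal to $\alpha$.

By [1, Thm. 1], the best function of the pivots uses the alternative density as its score, provided this density is continuous and strictly increasing. BLADE uses an estimated density, and BW uses $\phi(r)=1/(1-r)$.

We call the rule with $\phi(r)=1/\log(1/r)$ *Log-BW*. Since $\min_jY_j/q_j\sim\operatorname{Exp}(1)$ under the null, it has the closed form

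$$
\delta=\begin{cases}\arg\min_jY_j/q_j,&\min_jY_j/q_j\le\tau_\alpha,\\0,&\text{otherwise}.\end{cases}\tag{2}
$$

Only pivots $r\ge1-\alpha$ can be reported. On this range, the BW and Log-BW scores differ by a factor of at most $\tau_\alpha/\alpha$, which is $1.026$ at $\alpha=0.05$.

## III. Problem Formulation

### A. Attribution Systems

A *system* for $K$ modes and vocabulary $\mathcal V$ has three parts.

1. A random key $\zeta$, whose law depends on neither $\mathbf p$ nor $\mathbf q$.
2. For each mode $j$, a randomized sampler that maps $(\mathbf p,\zeta)$ to a token $X_j$ with marginal law $\mathbf p$.
3. For each prior $\mathbf q$, a detector $\delta_{\mathbf q}(\zeta,w)\in\{0,\dots,K\}$ satisfying $\Pr(\delta_{\mathbf q}(\zeta,w)\ne0)\le\alpha$ for every token $w$.

Thus the sampler knows the NTP distribution, and the verifier knows the prior. Any randomness of the detector is included in $\zeta$. The modes may share arbitrarily dependent keys, and the detector may inspect the whole key. The correct-label power is

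$$
P(\mathbf q,\mathbf p)=\sum_jq_j\Pr\bigl(\delta_{\mathbf q}(\zeta,X_j)=j\bigr).
$$

### B. The Informed Optimum

Let $W(\mathbf q,\mathbf p)$ be the largest power of any system designed for the pair $(\mathbf q,\mathbf p)$. For real $m\ge0$, define

$$
Q(m)=\max\Bigl\{\sum_ja_jq_j:\ 0\le a_j\le1,\ \sum_ja_j\le m\Bigr\}.\tag{3}
$$

This is the mass of the $m$ most likely modes, interpolated linearly. It is concave and nondecreasing, with $Q(0)=0$.

**Proposition 1.** *The informed optimum is $W(\mathbf q,\mathbf p)=\sum_wp_wQ(\alpha d_w)$.*

*Proof:* For any system, put $a_{j,w}=\Pr(\delta_{\mathbf q}(\zeta,w)=j\mid X_j=w)$. Then $p_wa_{j,w}\le\Pr(\delta_{\mathbf q}(\zeta,w)=j)$, so $\sum_ja_{j,w}\le\alpha d_w$. This gives the upper bound.

Conversely, let $(a_{j,w})_j$ attain $Q(\alpha d_w)$. The matrix $(p_wa_{j,w})$ has row sums at most $1$ and column sums at most $\alpha$. By the substochastic Birkhoff–von Neumann theorem, it is the mean of a random partial matching between modes and tokens. Use this matching as the key. A matched mode outputs its partner, and an unmatched mode $j$ samples in proportion to $p_w(1-a_{j,w})$. The detector reports the partner of the token, if there is one. This system is distortion-free, has level $\alpha$, and attains the bound. ∎

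For a uniform prior, this recovers the value $\sum_w\min\{p_w,\alpha/K\}$ of [5]–[7].

### C. Loss and Guaranteed Fraction

Let $\mathrm{OPT}(\mathbf q,\mathbf p)\le W(\mathbf q,\mathbf p)$ be the benchmark of [1], i.e., the best power of a level-$\alpha$ function of the Gumbel-max pivots. We evaluate a system by

$$
\Delta=\sup_{\mathbf q,\mathbf p}(W-P),\qquad
\rho=\inf_{\mathbf q,\mathbf p}\frac PW,\qquad
\rho_{\mathrm{piv}}=\inf_{\mathbf q,\mathbf p}\frac P{\mathrm{OPT}}.
$$

The loss $\Delta$ matters where high power is possible. The fractions $\rho\le\rho_{\mathrm{piv}}$ also account for instances with low power.

## IV. Optimal Trade-Off

### A. Main Result

For $\beta\in[0,\alpha]$, define

$$
\ell(\beta)=g_\beta(1/\alpha)=\frac{\alpha+(1-\beta)^{1+1/\alpha}}{1+\alpha},
\qquad \eta_K=\frac{\log\log K}{\log K}.
$$

The function $\ell$ is strictly decreasing, with $\ell(0)=1$. In the next theorem, the $o(1)$ terms depend only on $K$ and $\alpha$ and vanish as $K\to\infty$.

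**Theorem 1.**

*(i) For every $\beta\in[0,\alpha]$ and all $K$ and $N$, independent Gumbel-max keys admit a detector with $\Delta\le\ell(\beta)$. As $K\to\infty$, the same detector satisfies*

$$
\rho\ge\bigl(1-\beta/\alpha-o(1)\bigr)\eta_K.
$$

*(ii) For every system with $N\ge K$, there is a $\beta\in[0,\alpha]$ such that*

$$
\Delta\ge\ell(\beta)-o(1),\qquad
\rho\le\rho_{\mathrm{piv}}\le\bigl(1-\beta/\alpha+o(1)\bigr)\eta_K.
$$

*Proof:* Part (i) follows from Theorem 2 below. Part (ii) is proved in Appendix B. ∎

**Corollary 1.** *Let $K\to\infty$ with $N\ge K$. The minimax loss tends to $\ell(\alpha)$, and Log-BW has loss at most $\ell(\alpha)$ at every finite $K$ and $N$. The best values of $\rho$ and $\rho_{\mathrm{piv}}$ are both asymptotic to $\eta_K$.*

*Proof:* Take $\beta=\alpha$ and $\beta=0$ in part (i), and apply part (ii). The detector for $\beta=\alpha$ is Log-BW. ∎

The two criteria compete for the same budget. A system with asymptotically minimax loss has $\rho=o(\eta_K)$, while a system with the best fraction has loss tending to one. At $\alpha=0.05$, the limiting boundary passes through the following points.

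| $\rho/\eta_K$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| Smallest $\Delta$ | 0.372 | 0.410 | 0.474 | 0.607 | 0.779 | 1 |

As $\alpha\to0$, the boundary becomes $\Delta=\exp(\rho/\eta_K-1)$.

### B. Competition Under Arbitrary Keys

The converse must rule out dependent keys that prevent the modes from competing. The obstacle to such a design is that the keys are fixed before the prior selects the relevant modes. On a small random subset of modes, dependence gives no asymptotic advantage.

To state this, draw $D$ tokens independently and uniformly from $\mathcal V$, and let $\mathbf p$ be their empirical distribution. Randomizing the NTP distribution symmetrically follows the single-key lower bounds in [5], [10]. Let $\Pr_0$ be the law under which the token $w$ is uniform and independent of $\zeta$. Averaging over $\mathbf p$, mode $j$ has likelihood ratio

$$
\Lambda_j(\zeta,w)=N\Pr(X_j=w\mid\zeta).
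$$

Put $R(s)=1-(1-s)^D$.

**Lemma 2.** *Every system has the following properties.*

*(a) For every event $A$ determined by $(\zeta,w)$,*

$$
\mathbb E_0[\Lambda_j\mathbb I_A]\le R(\Pr\nolimits_0(A))\le D\Pr\nolimits_0(A).
$$

*(b) Let $J$ be an independent, uniformly random set of $k$ modes. Let $\delta$ depend on $(\zeta,w,J)$ and possibly on further independent randomness, with $b=\Pr_0(\delta\in J)\le\alpha$. Then*

$$
\frac1k\,\mathbb E_0\Bigl[\sum_{j\in J}\Lambda_j\mathbb I\{\delta=j\}\Bigr]\le\kappa\,\mathbb E\bigl[R(T_b/k)\bigr],\tag{4}
$$

*where $\kappa$ depends only on $(k,K)$ and tends to $1$ when $k\to\infty$ and $k/K\to0$.*

*Proof:* The proof is in Appendix A. ∎

If also $D/k\to y$, the bound tends to $1-g_b(y)$. Independent Gumbel-max keys attain this value on uniform NTP distributions, by Lemma 3 below.

## V. From the Trade-Off to Explicit Detectors

### A. The Two-Stage Detector

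The detector spends a budget $\beta$ on Log-BW. It spends the remainder on reserve weights that cover all signal strengths.

*1) Reserve Weights:* Order the modes so that $q_1\ge\dots\ge q_K$, and fix $\gamma>1$. Set $m_1=1$. Let $m_{i+1}$ be the least integer with $Q(m_{i+1})>\gamma Q(m_i)$, and stop at $m_n$ when there is none. Since $Q(1)\ge1/K$, we have $n\le1+\log K/\log\gamma$. The weights

$$
x_j=\frac1n\sum_{i=1}^n\frac{\mathbb I\{j\le m_i\}}{m_i}\tag{5}
$$

sum to one. Mixing geometric scales is a familiar device in universal restart schedules [14], and related logarithmic guarantees arise in simultaneous optimization [15]. Here the scales are spaced by prior mass, with a ratio $\gamma$ that grows with $K$.

*2) Decision Rule:* For $0\le u\le\tau_\alpha$, let

$$
c_j(u)=q_j\min\{u,\tau_\beta\}+x_j(u-\tau_\beta)_+.
$$

Mode $j$ *fires* at the first time $u$ with $c_j(u)\ge Y_j$. The detector reports the first mode to fire, and reports $0$ if none fires by time $\tau_\alpha$. It takes $O(K\log K)$ operations and reduces to (2) when $\beta=\alpha$.

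Its analysis is an exponential-race argument of the kind used in the Poisson matching lemma [13].

**Lemma 3.** *The two-stage detector has Type I error exactly $\alpha$. Under mode $j$,*

$$
\Pr(\delta\ne j\mid X=w)\le\mathbb E\exp\bigl(-d_w[q_jT_\beta+x_j(T_\alpha-T_\beta)]\bigr)\le g_\beta(d_wq_j).\tag{6}
$$

*Proof:* We have $\sum_jc_j(u)=u$. Under the null, no mode fires by time $u$ with probability $e^{-u}$, which gives the level. The firing times are independent and have no finite atoms, so ties can be ignored.

Under mode $j$, let $T'$ be the first firing time among the other modes, truncated at $\tau_\alpha$. For $u<\tau_\alpha$, we have $\Pr(T'>u)=e^{-(u-c_j(u))}\ge e^{-u}$. Thus $T'$ is stochastically at least $T_\alpha$. Mode $j$ is missed exactly when $Y_j>c_j(T')$. By Lemma 1, this has conditional probability

$$
\mathbb E\,e^{-d_wc_j(T')}\le\mathbb E\,e^{-d_wc_j(T_\alpha)},
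$$

which is (6). ∎

Calibration uses only the independent uniform null pivots. It therefore also holds for beliefs formed from neighboring tokens, under the conditional product model of [1].

### B. Power Guarantees

**Theorem 2.** *For all $K$, $N$, $\mathbf q$ and $\mathbf p$, the two-stage detector satisfies*

$$
W-P\le W\,g_\beta(W/\alpha)\le\ell(\beta),\tag{7}
$$

$$
P\ge\frac{1-\beta/\alpha}{1+\log K/\log\gamma+3\gamma}\,W.\tag{8}
$$

*If it is run with a belief $\widehat{\mathbf q}$ in place of $\mathbf q$, then $W-P\le\ell(\beta)+\frac12\|\mathbf q-\widehat{\mathbf q}\|_1$. The original BW rule, run with $\mathbf q$, satisfies $W-P\le e^{-1}+\alpha/2$.*

*Proof:* The proof is in Appendix C. ∎

For $K\ge3$, take $\gamma=\log K/(\log\log K)^2$. The denominator in (8) is then $(1+o(1))/\eta_K$, which proves Theorem 1(i).

Without the reserve weights, the guaranteed fraction is polynomially small. Let $q_1=K^{-1/2}$, spread the remaining prior evenly, and let $\mathbf p$ be uniform on two tokens. Log-BW reports $j$ with null probability $\alpha q_j$, and the likelihood ratio is at most $2$. Hence $P\le2\alpha\sum_jq_j^2\le4\alpha/K$, whereas $W=2\alpha/\sqrt K$.

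### C. Comparison With Density-Based Rules

Among fixed scores, the growth rate of the BW score is necessary for any nontrivial loss guarantee that is uniform in $K$.

**Proposition 2.** *Suppose that $(1-r)\phi(r)$ does not stay between two positive constants as $r\uparrow1$. Then there are priors and uniform NTP distributions along which the power of the $\phi$-rule tends to $0$ and that of Log-BW tends to $1$.*

*Proof:* The proof is in Appendix D. ∎

Every integrable score meets this hypothesis, so the proposition applies to BLADE with any fixed reference sample. This is consistent with the loss bound in [1], which is small only when the reference matches the generator.

In the other direction, even exact densities offer a limited additive gain over Log-BW. For this comparison we allow mode-dependent densities, as in [1]. Under mode $j$, the pivot $r_j$ has a continuous, strictly increasing density $f_j(r)=\mathbb E_j[d\,r^{d-1}]$, where the law of $d\ge1$ may depend on $j$. Let

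$$
c_\star=\max_{0<a<1,\;y>0}a\bigl(e^{-ay}-e^{-y}\bigr)=\max_{0<a<1}(1-a)a^{1/(1-a)}\approx0.130.
$$

**Proposition 3.** *For all such densities and all priors, Log-BW satisfies*

$$
\mathrm{OPT}-P\le c_\star+(1-\alpha/\tau_\alpha).
$$

*For the uniform prior, every level-$\alpha$ function of the pivots loses at least $c_\star-(1-\alpha/\tau_\alpha)-o(1)$ for some such densities, as $K\to\infty$.*

*Proof:* The proof is in Appendix D. ∎

At $\alpha=0.05$, a rule that knows the prior and all densities thus gains at most $0.156$ over Log-BW run with that prior. The constant $c_\star$ is sharp as $\alpha\to0$.

## VI. Conclusion

We have determined the worst-case price of an unknown generator in multi-mode attribution. Independent Gumbel-max keys with a budget proportional to the prior attain the asymptotic minimax loss among all distortion-free systems. No system guarantees a constant fraction of the informed optimum, and a two-stage detector attains the exact trade-off between the two criteria.

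These results concern one position, as in [1]. The guarantees of Theorem 2 hold at every finite size. The converse is asymptotic, uses high-entropy NTP distributions, and has slowly vanishing error terms. It does not determine the optimum for a fixed small $K$ or for a restricted class of generators.

## Appendix A: Proof of Lemma 2

*Part (a).* Let $A_\zeta=\{w:(\zeta,w)\in A\}$. By distortion-freeness, $X_j$ is almost surely one of the $D$ drawn tokens. These tokens are independent of $\zeta$, so

$$
\mathbb E_0[\Lambda_j\mathbb I_A]=\Pr(X_j\in A_\zeta)\le\mathbb E\,R(|A_\zeta|/N)\le R(\Pr\nolimits_0(A)).
$$

The last step is Jensen's inequality. Finally, $R(s)\le Ds$.

*Marginal tails.* Put $G(y)=K^{-1}\sum_j\Pr_0(\Lambda_j>y)$. Applying (a) to $\{\Lambda_j>c\}$ gives $\mathbb E_0(\Lambda_j-c)_+\le\max_{s\in[0,1]}[R(s)-cs]$. For $u\in[0,1]$, choose $c=R'(u)\ge0$. Since $R$ is concave,

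$$
\int_0^\infty\min\{u,G(y)\}\,dy\le cu+\frac1K\sum_j\mathbb E_0(\Lambda_j-c)_+\le R(u).\tag{9}
$$

*Random subsets.* Fix a set of $v$ modes. Let $H(i)$ be the probability that a uniformly random $i$-subset meets it. Then $H(i)\ge\min\{1,i/k\}H(k)$. For $i\ge k$ this is monotonicity. For $i<k$, a random $i$-subset of a $k$-set retains any specified element with probability $i/k$.

Now include each mode independently with probability $1-e^{-k/K}$, and let $B$ be the number included. Then

$$
1-e^{-kv/K}=\mathbb E\,H(B)\ge H(k)/\kappa,\qquad
\kappa:=\frac1{\mathbb E\min\{1,B/k\}}\ge1.
$$

If $k\to\infty$ and $k/K\to0$, then $\mathbb E[B/k]\to1$ and $\operatorname{Var}(B/k)\le1/k\to0$. Hence $\kappa\to1$.

Let $M=\max_{j\in J}\Lambda_j$. Condition on $(\zeta,w)$ and apply the last display to the set $\{j:\Lambda_j>y\}$. Jensen's inequality gives

$$
\Pr\nolimits_0(M>y)\le\kappa\bigl(1-e^{-kG(y)}\bigr).
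$$

*Part (b).* For $t\ge0$, we have $\min\{b,1-e^{-t}\}=\mathbb E\min\{T_b,t\}$. The left side of (4) is therefore at most

$$
\begin{aligned}
\frac1k\mathbb E_0\bigl[M\,\mathbb I\{\delta\in J\}\bigr]
&\le\frac1k\int_0^\infty\min\{b,\Pr\nolimits_0(M>y)\}\,dy\\
&\le\kappa\,\mathbb E\int_0^\infty\min\{T_b/k,G(y)\}\,dy.
\end{aligned}
$$

Since $T_b/k\le\tau_\alpha<1$, inequality (9) completes the proof. ∎

## Appendix B: Proof of Theorem 1(ii)

*The prior.* For large $K$, set

$$
\lambda=\lceil\log K\rceil,\qquad
\mu=\bigl\lceil\sqrt{\log\log K}\,\bigr\rceil,\qquad
L=\Bigl\lfloor\frac{\log K}{\log(\lambda\mu)}\Bigr\rfloor-1.
$$

Then $L\eta_K\to1$ and $L\mu/\lambda\to0$. For $i=1,\dots,L$, put

$$
k_i=(\lambda\mu)^i,\qquad \pi_i=\frac{\lambda^i}{\sum_{l=1}^L\lambda^l}.
$$

We have $\sum_ik_i\le2K/(\lambda\mu)=o(K)$ and $\sum_{l<i}\pi_l\le\pi_i/(\lambda-1)$. In particular, $\pi_L\to1$.

Choose disjoint sets of modes $J_1,\dots,J_L$ uniformly at random, with $|J_i|=k_i$. Let $\mathbf q$ spread mass $\pi_i$ evenly over $J_i$. Define

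$$
b_i=\Pr\nolimits_0(\delta_{\mathbf q}\in J_i),\qquad \beta=b_L,
$$

where the probability also averages over the sets. The Type I constraint gives $\sum_ib_i\le\alpha$.

We draw $\mathbf p$ independently as in Section IV-B, for several values of $D$. The numbers $b_i$ do not depend on $D$. Every value used satisfies $D\le\lceil k_L/\alpha\rceil=o(N)$. Tokens drawn exactly once have $d_w=D$, and their expected total $\mathbf p$-mass is

$$
(1-1/N)^{D-1}=1-o(1).\tag{10}
$$

*The loss.* Take $D=\lceil k_L/\alpha\rceil$. Since $Q(\alpha D)\ge\pi_L$, Proposition 1 and (10) give $\mathbb E[W]\ge1-o(1)$. Lemma 2(b), applied to $J_L$, gives

$$
\mathbb E[P]\le1-\pi_L+\kappa\,\mathbb E\,R(T_\beta/k_L).
$$

Here $\kappa\to1$, and $R(t/k_L)\to1-e^{-t/\alpha}$ uniformly on $[0,\tau_\alpha]$. Thus $\mathbb E[P]\le1-g_\beta(1/\alpha)+o(1)$, uniformly in $\beta$. It follows that

$$
\Delta\ge\mathbb E[W-P]\ge\ell(\beta)-o(1).
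$$

*The fraction.* Fix $i<L$ and take the integer $D=k_i/\mu$. Bound the power by one on the sets $J_l$ with $l<i$. On the others, apply Lemma 2(a) conditionally on the sets. Since $\pi_l/k_l=\mu^{i-l}\pi_i/k_i$,

$$
\mathbb E[P]\le\sum_{l<i}\pi_l+\sum_{l\ge i}\frac{\pi_l}{k_l}Db_l
\le\frac{\pi_i}\mu\Bigl[\frac\mu{\lambda-1}+\sum_{l\ge i}\mu^{i-l}b_l\Bigr].
$$

Log-BW with uniform weights on $J_i$ is a feasible pivot rule. By Lemma 3, (10) and $g_\alpha'(0)=-\alpha$,

$$
\mathbb E[\mathrm{OPT}]\ge(1-o(1))\,\pi_i\bigl[1-g_\alpha(1/\mu)\bigr]=(1-o(1))\frac{\alpha\pi_i}\mu,
$$

uniformly in $i$. Because $P\ge\rho_{\mathrm{piv}}\mathrm{OPT}$ on every instance,

$$
(1-o(1))\,\alpha\rho_{\mathrm{piv}}\le\frac\mu{\lambda-1}+\sum_{l\ge i}\mu^{i-l}b_l.
$$

Sum over $i=1,\dots,L-1$. The terms with $l=i$ total at most $\alpha-\beta$, and those with $l>i$ total at most $\alpha/(\mu-1)$. Hence

$$
(1-o(1))(L-1)\alpha\rho_{\mathrm{piv}}\le\alpha-\beta+\frac\alpha{\mu-1}+\frac{L\mu}{\lambda-1}=\alpha-\beta+o(1).
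$$

Since $L\eta_K\to1$, this is the claimed bound. ∎

## Appendix C: Proof of Theorem 2

*A tangent inequality.* Let $h(y)=yg_\beta(y)$. We claim that $h$ is increasing on $[0,1/\alpha]$ and that

$$
h(y)\le h(y_0)+h'(y_0)(y-y_0),\qquad y\ge0,\quad0\le y_0\le1/\alpha.\tag{11}
$$

For $\beta=0$, we have $h(y)=y$. Otherwise, write $\tau=\tau_\beta$ and $z=1+y$. Differentiating with (1) gives

$$
h'(y)=\frac{1+ye^{-\tau z}(y+2-\tau yz)}{z^2},
$$

$$
h''(y)=-\frac{2(1-e^{-\tau z})}{z^3}-\frac{\tau ye^{-\tau z}\,[2(y+2)-\tau yz]}{z^2}.
$$

Let $y_1$ be the unique positive solution of $\tau y=(y+2)/(y+1)$. On $[0,y_1]$, we have $h'>0$ and $h''<0$. For $y\ge y_1$,

$$
h'(y)\le(1+y)^{-2}\le(1+y_1)^{-2}=h'(y_1).
$$

So for any $y_0\le y_1$, the derivative is at least $h'(y_0)$ to the left of $y_0$ and at most $h'(y_0)$ to its right. This gives the tangent inequality at $y_0$. Finally, $\beta\le1/3$ implies

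$$
\frac{\tau_\beta}\beta=1+\sum_{k\ge1}\frac{\beta^k}{k+1}\le1+\frac\beta{2(1-\beta)}\le\frac{1+2\beta}{1+\beta}.\tag{12}
$$

Therefore $y_1\ge1/\beta\ge1/\alpha$, which proves the claim.

*Proof of (7).* Let $(a_{j,w})_j$ attain $Q(\alpha d_w)$. Then

$$
\sum_{j,w}p_w^2a_{j,w}\le\alpha,\qquad
\sum_{j,w}p_w^2a_{j,w}\,d_wq_j=W.
$$

Since $a_{j,w}\le1$, Lemma 3 gives $P\ge\sum_{j,w}p_wq_ja_{j,w}[1-g_\beta(d_wq_j)]$. Hence

$$
W-P\le\sum_{j,w}p_wq_ja_{j,w}\,g_\beta(d_wq_j)=\sum_{j,w}p_w^2a_{j,w}\,h(d_wq_j).\tag{13}
$$

Write the tangent at $y_0=W/\alpha$ as $A_0+A_1y$. By (11), $A_0\ge h(0)=0$. The right side of (13) is thus at most

$$
A_0\alpha+A_1W=\alpha h(W/\alpha)=Wg_\beta(W/\alpha)\le\alpha h(1/\alpha)=\ell(\beta).
$$

*Estimated beliefs.* Keep the same $a_{j,w}$, and put

$$
e_j=\sum_wp_wa_{j,w}\,g_\beta(d_w\widehat q_j)\in[0,1].
$$

As in (13), $W-P\le\sum_jq_je_j$. The tangent argument used only the feasibility of $a_{j,w}$. Applying it with $\widehat{\mathbf q}$, and with $\sum_{j,w}p_w\widehat q_ja_{j,w}\in[0,1]$ in place of $W$, gives $\sum_j\widehat q_je_j\le\ell(\beta)$. The two weighted sums of the $e_j$ differ by at most $\frac12\|\mathbf q-\widehat{\mathbf q}\|_1$.

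*Proof of (8).* Fix $w$ and set $m=\alpha d_w$. Let $i$ be the largest index with $m_i\le m$, taking $i=1$ if $m<1$. Put $v=Q(m)/Q(m_i)$. We claim that

$$
v\le m/m_i,\qquad v\le2\gamma.
$$

The first bound follows from concavity if $m\ge m_i$, and from the linearity of $Q$ on $[0,1]$ otherwise. For the second, if $i<n$, concavity and the minimality of $m_{i+1}$ give

$$
Q(m)\le Q(m_{i+1})\le2Q(m_{i+1}-1)\le2\gamma Q(m_i).
$$

If $i=n$, the stopping condition gives $Q(m)\le1\le\gamma Q(m_n)$.

By (5), every $j\le m_i$ has $d_wx_j\ge v/(\alpha n)$. The variable $Z=T_\alpha-T_\beta$ has mean $\alpha-\beta$, and (12) at $\beta=\alpha$ gives $0\le Z\le\tau_\alpha\le5\alpha/4$. By (6) and $1-e^{-y}\ge y/(1+y)$, under such a mode $j$,

$$
\Pr(\delta=j\mid X=w)\ge\mathbb E\Bigl[\frac{vZ}{\alpha n+vZ}\Bigr]\ge\frac{v(1-\beta/\alpha)}{n+3\gamma}.
$$

Multiply by $p_wq_j$ and sum over $j\le m_i$ and over $w$. Since $vQ(m_i)=Q(\alpha d_w)$, Proposition 1 and the bound on $n$ give (8).

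*The original BW rule.* Let mode $j$ fire at time $(1-r_j)/q_j$. BW reports the first mode to fire before the time $u_*$ at which $\prod_j(1-q_ju_*)=1-\alpha$. The union bound gives $u_*\ge\alpha$.

Under mode $j$, let $T'$ be the first firing time of the other modes, truncated at $\alpha$. Then $\Pr(T'>u)\ge1-u$ for $u<\alpha$, so $\mathbb E[T']\ge\alpha(1-\alpha/2)$. By Lemma 1 and the concavity of $1-e^{-y}$,

$$
\Pr(\delta=j\mid X=w)\ge\mathbb E\bigl[1-e^{-d_wq_jT'}\bigr]\ge(1-\alpha/2)\bigl(1-e^{-\alpha d_wq_j}\bigr).
$$

Using $ye^{-\alpha y}\le1/(e\alpha)$, we obtain

$$
W-P\le\frac\alpha2+\sum_{j,w}p_w^2a_{j,w}\,d_wq_je^{-\alpha d_wq_j}\le\frac\alpha2+\frac1e.\qquad∎
$$

## Appendix D: Proofs of Propositions 2 and 3

Throughout this appendix, $\tau=\tau_\alpha<1/2$.

*Proof of Proposition 2:* Let $\psi(y)=y\phi(e^{-y})>0$. By hypothesis, $\sup\psi/\inf\psi=\infty$ on every interval $(0,y_0]$. Fix $\varepsilon\in(0,1/2)$, and choose $y,y'\in(0,\varepsilon^2\tau]$ with $\psi(y')\le\varepsilon^3\psi(y)/4$. Set

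$$
k=\lceil\tau/y\rceil,\qquad l=\lfloor\varepsilon^2\tau/y'\rfloor,\qquad s=\varepsilon^2\tau/l.
$$

Then $\tau/k\in[y/2,y]$ and $s\in[y',2y']$. The monotonicity of $\phi$ gives

$$
\psi(s)\le2\psi(y')\le\varepsilon^3\psi(y)/2\le\varepsilon^3\psi(\tau/k).
$$

Give $k$ modes prior $\varepsilon/k$ each, and $l$ further modes prior $(1-\varepsilon)/l$ each. The largest score in the first group exceeds $(\varepsilon/k)\phi(e^{-\tau/k})$ with null probability $\alpha$. The calibrated threshold is therefore at least

$$
\frac\varepsilon k\phi(e^{-\tau/k})=\frac{\varepsilon\psi(\tau/k)}\tau\ge\frac{\psi(s)}{\varepsilon^2\tau}=\frac{\phi(e^{-s})}l.
$$

A mode $j$ in the second group can thus be reported only if $Y_j<s$.

Let $\mathbf p$ be uniform on $D=\lceil l/\varepsilon\rceil$ tokens. The $\phi$-rule has power at most $\varepsilon+Ds\le\varepsilon+2\varepsilon\tau\le2\varepsilon$. By Lemma 3, Log-BW has power at least $(1-\varepsilon)[1-g_\alpha((1-\varepsilon)/\varepsilon)]$. Letting $\varepsilon\to0$ completes the proof. ∎

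*Proof of Proposition 3:* Concavity of $1-e^{-yt}$ on $0\le t\le\tau$ gives

$$
1-g_\alpha(y)\ge(\alpha/\tau)\bigl(1-e^{-y\tau}\bigr).\tag{14}
$$

*Upper bound.* By [1, Thm. 1], the optimal rule rejects on a union of pivot tails and reports $j$ only within the tail of mode $j$. Write these tails as $\{Y_j<\tau z_j\}$. Calibration gives $\sum_jz_j=1$. For every $d$,

$$
q_j\bigl(e^{-d\tau q_j}-e^{-d\tau z_j}\bigr)\le c_\star z_j.
$$

Indeed, if $0<q_j<z_j$, take $a=q_j/z_j$ and $y=d\tau z_j$ in the definition of $c_\star$. Otherwise, the left side is nonpositive. With $S=\sum_jq_j\mathbb E_j[1-e^{-d\tau q_j}]\le1$, it follows that

$$
\mathrm{OPT}\le\sum_jq_j\mathbb E_j\bigl[1-e^{-d\tau z_j}\bigr]\le S+c_\star.
$$

Lemma 3, applied conditionally on $d$, and (14) give $P\ge(\alpha/\tau)S$. This proves the upper bound.

*Lower bound.* Let $(a,y)$ attain $c_\star$. Given a rule, let $s_j$ be its null probability of reporting $j$. The $k=\lceil aK\rceil$ smallest $s_j$ have average at most $\alpha/K$. Assign $d=D=\lceil yk/\tau\rceil$ to these modes, and $d=2$ to the others.

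By the Neyman–Pearson lemma, the power for mode $j$ is at most $1-(1-s_j)^d$. Jensen's inequality and $\alpha\le\tau$ give

$$
P\le\frac kK\bigl[1-(1-\alpha/K)^D\bigr]+\frac{2\alpha}K\le a\bigl(1-e^{-ay}\bigr)+o(1).
$$

Log-BW with uniform weights on the selected modes shows, by (14), that $\mathrm{OPT}\ge a(\alpha/\tau)(1-e^{-y})$. Subtracting proves the claim. ∎
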